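# Adaptive Batch Sizes without an Oracle: Optimal High-Confidence Bounds on the Gradient Norm

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

With a constant step size, SGD converges linearly until it reaches a noise floor, and a larger batch lowers that floor. Chee and Toulis (2018) and Pesme et al. (2020) designed diagnostics that detect the floor. Byrd et al. (2012) choose the batch size by comparing the gradient norm with the noise. Building on Gower et al. (2019), Harshvardhan (2021, Proposition 1) showed that enlarging the batch geometrically at each detection gives $\mathbb E\|x-x^\star\|^2\le\epsilon$ after

$$O\Big(\kappa\log\frac{r_0}{\epsilon}+\frac{\bar h}{\mu^2\epsilon}\Big)\tag{1}$$

gradient evaluations. Here $\mu$ is the strong quasi-convexity constant, $\kappa=L_{\max}/\mu$, $r_0=\|x_0-x^\star\|^2$, and $\bar h$ is the trace of the covariance $\Sigma$ of the stochastic gradient at $x^\star$.

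This result has three limitations. Its diagnostic is an oracle that knows $\mu$, $\bar h$ and $r_0$. It holds in expectation, so at failure probability $\delta$ Markov's inequality multiplies the noise term by $1/\delta$. Finally, it controls only the distance, and passing to the squared gradient norm through smoothness can lose a factor $\kappa^2$.

Each limitation has been studied before. Lei and Jordan (2020) and Vaswani et al. (2022) adapt to an unknown $\mu$ in expectation, with additional factors in the rate. Carmon and Hinder (2022) do so with high probability for bounded gradients, up to double-logarithmic factors. For the gradient norm, Allen-Zhu (2018) is optimal up to logarithms, and Li et al. (2022) reach order $\bar h/T$ in mean square with a tuned method.

For high confidence under finite variance, Davis et al. (2021) multiply the whole complexity by $\log(1/\delta)$. Das et al. (2024) reduce the noise factor to $\bar h+\sqrt{\bar h\|\Sigma\|}\log(\log T/\delta)$. Their clipped SGD is tuned with $\mu$, a covariance bound and the initial distance, and its initial error decays polynomially. Liu (2025) and Zhang et al. (2026) sharpen the confidence term for nonsmooth problems. We therefore do not claim that a sharp confidence term is new by itself.

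We remove all three limitations at once, with no logarithmic loss. Our method is given only the smoothness constant, the budget $T$ and $\delta$. Once $T\ge C\kappa\log(1/\delta)$, its output satisfies

$$\|\nabla f(\hat x)\|^2\le C\Big(\mu^2r_0\,e^{-cT/\kappa}+\frac{\bar h+\|\Sigma\|\log(1/\delta)}{T}\Big)\tag{2}$$

with probability at least $1-\delta$ (Theorem 1). Hence it reaches $\|\hat x-x^\star\|^2\le\epsilon$ within

$$O\Big(\kappa\log\frac{r_0}{\epsilon}+\kappa\log\frac1\delta+\frac{\bar h+\|\Sigma\|\log(1/\delta)}{\mu^2\epsilon}\Big)\tag{3}$$

evaluations. Confidence enters additively, and it multiplies only the largest eigenvalue of the noise. Theorem 2 shows that (3) is optimal among bounds that do not depend on the number of components or the dimension. This holds even for methods that know every constant and are judged only by distance. With $\delta=1/4$ our method also meets (1) in expectation. We know of no earlier guarantee of the form (2).

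Several ingredients are borrowed. The mean estimator is a version of that of Lugosi and Mendelson (2019), and robust means were used inside gradient methods by Prasad et al. (2020). The recursive gradient is SARAH (Nguyen et al., 2017). Taking a median of candidate solutions goes back to Nemirovski and Yudin (1983), and undoing errors by backtracking to Feige et al. (1994).

Sections 2 and 3 fix the setting. Section 4 analyzes one round of the method, and Section 5 analyzes two fixed schedules. Section 6 gives the diagnostic and the main theorem, and Section 7 the lower bound.

## 2 Problem Setting

We minimize

$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\mathbb R^d,$$

starting from $x_0$. The cost of a method is the number of component gradients $\nabla f_i(x)$ that it evaluates. Every index drawn by our algorithms is uniform on $[n]$ and independent of the past. For the minimizer $x^\star$, write

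$$G(x)=\|\nabla f(x)\|,\qquad R(x)=\|x-x^\star\|,\qquad r_0=R(x_0)^2,$$

$$\Sigma=\frac1n\sum_{i=1}^n\nabla f_i(x^\star)\nabla f_i(x^\star)^\top,\qquad \bar h=\operatorname{Tr}\Sigma .$$

The norm $\|\Sigma\|$ is the operator norm. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

**Definition 1.** A *block mean* of size $m$ is $Y_m(x)=\frac1m\sum_{l=1}^m\nabla f_{i_l}(x)$, where $i_1,\dots,i_m$ are freshly drawn.

In particular, $Y_m(x^\star)$ has mean zero and covariance $\Sigma/m$.

## 3 Assumptions

**Assumption 1.** The minimizer $x^\star$ of $f$ exists and is unique.

**Assumption 2.** For some $\mu>0$ and all $x$,
$$\langle\nabla f(x),x-x^\star\rangle\ge f(x)-f(x^\star)+\tfrac\mu2\|x-x^\star\|^2 .$$

**Assumption 3.** Every $f_i$ is convex and has an $L$-Lipschitz gradient.

These follow from Assumptions 1, 2 and 5 of Harshvardhan (2021), with $L=L_{\max}$. We put $\kappa=L/\mu$. Assumption 3 implies the standard cocoercivity inequality

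$$\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L\langle\nabla f_i(x)-\nabla f_i(y),x-y\rangle .\tag{4}$$

**Lemma 1.** *For every $x$, with $G=G(x)$ and $R=R(x)$,*

$$\tfrac\mu2R\le G\le LR,\qquad f(x)-f(x^\star)\le\min\Big\{GR,\frac{G^2}{2\mu}\Big\}.\tag{5}$$

*If the same indices are used at $x$ and at $x^\star$, then*

$$Y_m(x)-\nabla f(x)=Y_m(x^\star)+W_m(x),\qquad \mathbb E\|W_m(x)\|^2\le LGR/m .\tag{6}$$

*Proof.* Assumption 2 gives $f(x)-f(x^\star)+\frac\mu2R^2\le GR$. Together with smoothness, this gives (5). The vector $W_m(x)$ is a centered average of $m$ independent copies of $\nabla f_i(x)-\nabla f_i(x^\star)$. By (4), each copy has second moment at most $L\langle\nabla f(x),x-x^\star\rangle\le LGR$. □

## 4 Progress in a single round

A round estimates the gradient robustly at one point. It then tracks changes of the gradient while it descends.

### 4.1 Median of block means

**Definition 2.** For a list $Y_1,\dots,Y_\tau\in\mathbb R^d$, let

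$$\operatorname{rad}(y)=\sup_{\|w\|=1}\ \min\big\{\rho\ge0:\ |\langle w,Y_j-y\rangle|\le\rho\text{ for more than }\tau/2\text{ indices }j\big\}.$$

This function is 1-Lipschitz and coercive. We write $\operatorname{Med}$ for its lexicographically smallest minimizer.

The next lemma is the Lugosi–Mendelson argument, with a quantile in place of the total variance. We need this form because a quantile can be bounded from data.

**Lemma 2.**

*(a) If more than half of the list lies within distance $\rho$ of $y$, then $\|\operatorname{Med}-y\|\le2\rho$. For every $y$, $\|\operatorname{Med}-y\|^2\le\frac8\tau\sum_j\|Y_j-y\|^2$.*

*(b) Let the $Y_j$ be i.i.d. Suppose that $\mathbb E\langle w,Y_1-y\rangle^2\le B^2$ for all unit $w$, and that $\mathbb P(\|Y_1-y\|>Q)\le1/8$. Then, with probability at least $1-e^{-\tau/8}$,*
$$\|\operatorname{Med}-y\|\le32\,(B+Q/\sqrt\tau).$$

*Proof.* Take $w$ in the direction of $\operatorname{Med}-y$. Two strict majorities share an index, so
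$$\|\operatorname{Med}-y\|\le\operatorname{rad}(\operatorname{Med})+\operatorname{rad}(y)\le2\operatorname{rad}(y).$$
This proves the first claim of (a). In each direction, at least $\tau/2$ of the absolute projections are at least the minimum in Definition 2. Hence $\operatorname{rad}(y)^2\le\frac2\tau\sum_j\|Y_j-y\|^2$, which proves the second claim.

For (b), put $\rho=16(B+Q/\sqrt\tau)$. The case $\rho=0$ is trivial. Define
$$Z=\sup_{\|w\|=1}\frac1\tau\sum_j\mathbf 1\{|\langle w,Y_j-y\rangle|>\rho\},\qquad \tilde Y_j=(Y_j-y)\mathbf 1\{\|Y_j-y\|\le Q\},$$
and let $\chi(t)=\min\{1,|t|/\rho\}$. Each indicator in $Z$ is at most $\mathbf 1\{\|Y_j-y\|>Q\}+\chi(\langle w,\tilde Y_j\rangle)$, and the last term has mean at most $B/\rho$. Apply symmetrization with random signs $s_j$, and then the contraction inequality for the $1/\rho$-Lipschitz map $\chi$ (Boucheron et al., 2013). This gives
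$$\mathbb EZ\le\frac18+\frac B\rho+\frac{2}{\rho\tau}\mathbb E\Big\|\sum_js_j\tilde Y_j\Big\|\le\frac18+\frac B\rho+\frac{2Q}{\rho\sqrt\tau}\le\frac14 .$$
Changing one $Y_j$ changes $Z$ by at most $1/\tau$. By the bounded differences inequality, $\mathbb P(Z\ge1/2)\le e^{-\tau/8}$. If $Z<1/2$, then $\operatorname{rad}(y)\le\rho$. □

### 4.2 Tracking the gradient

**Algorithm 1** Round$(x,\eta,m,\tau)$

```
z_0 ← x
v_0 ← Med of τ independent block means Y_m(x)
for t = 0 to m−1 do
    z_{t+1} ← z_t − η v_t
    draw a batch of indices i_1, …, i_τ
    v_{t+1} ← v_t + average over l of [∇f_{i_l}(z_{t+1}) − ∇f_{i_l}(z_t)]
end for
return z_m
```

A round costs $3m\tau$ evaluations. The tracking steps need no robust estimator, because cocoercivity bounds their total quadratic variation on every sample path.

We use the Bernstein form of Pinelis (1994, Theorem 3.4). Let $(M_k)$ be a Euclidean martingale with $M_0=0$. Suppose its increments have norm at most $a$, and their conditional second moments sum to at most $s^2$. Then

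$$\mathbb P\big(\max_k\|M_k\|\ge t\big)\le2\exp\Big(-\frac{t^2}{2s^2+2at/3}\Big).\tag{7}$$

**Lemma 3.** *Suppose $\alpha:=\sqrt{\eta L}\le1/4$. Put $u=\eta m$, $G=G(x)$, $R=R(x)$, and*
$$\Gamma_0=\|v_0-\nabla f(x)\|,\qquad \Gamma=\max_{0\le t\le m}\|v_t-\nabla f(z_t)\|.$$

*(a) On every sample path,*
$$R(z_m)\le R+u\Gamma,\qquad G(z_m)\le2\sqrt{GR/u}+3\Gamma .\tag{8}$$

*(b) Given $v_0$, with probability at least $1-3e^{-\tau}$, we have $\Gamma\le\Gamma_0+4\alpha\|v_0\|$.*

*(c) With probability at least $1-4e^{-\tau/8}$,*
$$\Gamma\le256\Big(\sqrt{\frac{\|\Sigma\|+\bar h/\tau}{m}}+\alpha\Big(G+\frac Ru\Big)\Big).\tag{9}$$
*The quantity $(\mathbb E\Gamma^2)^{1/2}$ obeys (9) with $\sqrt{\bar h/m}$ in place of the square root.*

*Proof.* (a) Let $\Delta_{t,l}=\nabla f_{i_l}(z_{t+1})-\nabla f_{i_l}(z_t)$ and $p_t=-\langle v_{t+1}-v_t,v_t\rangle$. By Jensen's inequality and (4),
$$\|v_{t+1}-v_t\|^2\le\frac1\tau\sum_l\|\Delta_{t,l}\|^2\le\alpha^2p_t .$$
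Thus $p_t\ge0$ and $\|v_{t+1}\|^2\le\|v_t\|^2-p_t$. So $\|v_t\|$ is non-increasing, and
$$\sum_{t,l}\|\Delta_{t,l}/\tau\|^2\le V:=\alpha^2\|v_0\|^2/\tau .\tag{10}$$

The map $z\mapsto z-\eta\nabla f(z)$ is nonexpansive and fixes $x^\star$. Each step therefore increases the distance to $x^\star$ by at most $\eta\Gamma$, which gives the first bound in (8). By smoothness,
$$f(z_{t+1})-f(z_t)\le-\eta\|v_t\|^2+\eta\Gamma\|v_t\|+\tfrac{L\eta^2}2\|v_t\|^2\le-\tfrac\eta4\|v_t\|^2+\tfrac\eta2\Gamma^2 .$$
Sum over $t$, and use $\|v_t\|\ge\|v_m\|$ and (5). We obtain $\|v_m\|^2\le4GR/u+2\Gamma^2$. The second bound follows from $G(z_m)\le\|v_m\|+\Gamma$.

(b) Condition on $v_0$. If $v_0=0$ the iterate never moves, so assume $v_0\ne0$. List the vectors $\Delta_{t,l}/\tau$ in the order drawn as $X_1,X_2,\dots$, and put $M_k=\sum_{j\le k}(X_j-\mathbb E_{j-1}X_j)$. Then
$$v_t-\nabla f(z_t)=v_0-\nabla f(x)+M_{t\tau},\qquad \|X_j\|\le\beta:=\alpha^2\|v_0\|/\tau .$$
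Let $A=\sum_j\mathbb E_{j-1}\|X_j\|^2$. Since $e^{-s}\le1-s/2$ on $[0,1]$,
$$\mathbb E\exp\Big(\beta^{-2}\Big(\frac A2-\sum_j\|X_j\|^2\Big)\Big)\le1 .$$
With (10), this gives $\mathbb P(A>4V)\le e^{-V/\beta^2}\le e^{-\tau}$.

Stop the martingale just before the partial sums defining $A$ exceed $4V$. Apply (7) with $s^2=4V$, $a=2\beta$ and $t=4\alpha\|v_0\|$. Here $t^2=16\tau V$, and the denominator is $8V+\frac{16}3\alpha V\le16V$. So (7) contributes at most $2e^{-\tau}$, which proves (b).

(c) Put $\omega=\sqrt{LGR/m}=\alpha\sqrt{GR/u}\le\frac\alpha2(G+R/u)$. By (6) and Chebyshev's inequality, Lemma 2(b) applies with
$$B=\sqrt{\|\Sigma\|/m}+\omega,\qquad Q=3\big(\sqrt{\bar h/m}+\omega\big).$$
It gives $\Gamma_0\le128\big(\sqrt{(\|\Sigma\|+\bar h/\tau)/m}+\omega\big)$. Since $\|v_0\|\le G+\Gamma_0$, part (b) gives $\Gamma\le2\Gamma_0+4\alpha G$. These two bounds imply (9).

For the second moment, Lemma 2(a) gives $\mathbb E\Gamma_0^2\le8(\sqrt{\bar h/m}+\omega)^2$. Doob's inequality and (10) give $\mathbb E[\max_k\|M_k\|^2\mid v_0]\le4\alpha^2\|v_0\|^2$. Minkowski's inequality combines these in the same way. □

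## 5 Fixed schedules

Fix $\delta\in(0,1/4]$ and a budget $T$. In this section and the next,

$$\gamma=\frac{10^{-12}}L,\qquad \tau=\Big\lceil2000\log\frac{21}\delta\Big\rceil,\qquad m=2^I,$$

where $I\ge0$ is the largest integer with $30m\tau\le T$. For the analysis, put

$$\alpha=\sqrt{\gamma L}=10^{-6},\qquad u=\gamma m,\qquad \phi=\sqrt{\frac{\|\Sigma\|+\bar h/\tau}{m}} .$$

We assume $T\ge C\kappa\log(1/\delta)$ with $C$ large enough that $I$ exists and $\mu u\ge10^4$. This is possible because $m>T/(60\tau)$. By (5) and (6), every $x$ then satisfies

$$\frac{R(x)}u\le\frac{G(x)}{5000},\qquad\sqrt{\frac{G(x)R(x)}u}\le\frac{G(x)}{70},\qquad \mathbb E\|W_m(x)\|^2\le\alpha^2G(x)^2 .\tag{11}$$

### 5.1 Constant batch size

The procedure Warm$(x_0)$ runs $2m\tau$ steps of SGD from $x_0$, with batch size 1 and step size $\gamma$. Let $q_l$ be the iterate after $(\tau+l)m$ steps. The procedure returns $\operatorname{Med}(q_0,\dots,q_{\tau-1})$.

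**Lemma 4.** *Let $F=r_0e^{-\mu u\tau/2}+4\gamma\bar h/\mu$. The output $x'$ of Warm satisfies $R(x')\le20\sqrt F$ with probability at least $1-2e^{-\tau}$. Also $\mathbb ER(x')^2\le8F$.*

*Proof.* By (4), $\mathbb E\|\nabla f_i(x)\|^2\le2L\langle\nabla f(x),x-x^\star\rangle+2\bar h$. With Assumption 2, one step from $x$ to $x^+$ satisfies the usual recursion
$$\mathbb ER(x^+)^2\le(1-\gamma\mu/2)R(x)^2+2\gamma^2\bar h .$$
Write $R_l=R(q_l)$. Iterating the recursion gives $\mathbb ER_l^2\le F$ and $\mathbb E[R_{l+1}^2\mid\text{past}]\le R_l^2/20+F$. The first of these and Lemma 2(a) prove the second-moment claim, and they settle the case $F=0$.

Suppose $F>0$ and let $U_l=R_l^2+4F$. Put $a_l=1/10$ if $R_l^2>100F$, and $a_l=5/4$ otherwise. Then
$$\mathbb E[U_{l+1}\mid\text{past}]\le R_l^2/20+5F\le a_lU_l .$$
So $U_l/(a_0\cdots a_{l-1})$ is a supermartingale with mean at most $5F$. If at least half of $R_0^2,\dots,R_{\tau-1}^2$ exceed $100F$, its value at time $\tau$ is at least $4F\cdot8^{\tau/2}$. This has probability at most $\frac54 8^{-\tau/2}\le2e^{-\tau}$. Otherwise Lemma 2(a) applies with $\rho=10\sqrt F$. □

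### 5.2 Increasing step size

The next schedule turns a bound on the distance into a bound on the gradient, without losing a factor $\kappa$.

**Algorithm 2** Polish$(x)$

```
for i = I down to 0 do
    x ← Round(x, γ/4^i, m/2^i, (i+1)τ)
end for
return x
```

Its cost is at most $3m\tau\sum_{i\ge0}(i+1)2^{-i}=12m\tau$.

**Lemma 5.** *With probability at least $1-8e^{-\tau/8}$, the output $x'$ of Polish$(x)$ satisfies*
$$G(x')\le81\big(R(x)/u+400\phi\big).$$
*For a random input, $\mathbb EG(x')^2\le C\big(\mathbb ER(x)^2/u^2+\bar h/m\big)$.*

*Proof.* In round $i$, the parameters $u$ and $\alpha$ of Lemma 3 take the values $u_i=8^{-i}u$ and $2^{-i}\alpha$. Let $G_i$ and $R_i$ be the values of $G$ and $R$ at the input of this round, and let $\Gamma_i$ be its value of $\Gamma$. Except with probability $\sum_i4e^{-(i+1)\tau/8}\le8e^{-\tau/8}$, inequality (9) holds in every round. In that case
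$$u_i\Gamma_i\le256\,u\phi\,(\sqrt2/8)^i+256\cdot2^{-i}\alpha\,(u_iG_i+R_i).\tag{12}$$

Let $D=R(x)+400u\phi$. We show by downward induction that $R_i\le2D$ and $u_iG_i\le700D$. This holds for $i=I$, because $u_I\le1/L$ and $G_I\le LR_I$.

Suppose it holds for $I,\dots,i$. Summing (12) gives
$$\sum_{l=i}^Iu_l\Gamma_l\le400u\phi+512\alpha\cdot702D\le400u\phi+D\le2D .$$
By (8), the output $z$ of round $i$ satisfies
$$R(z)\le R(x)+400u\phi+D=2D,\qquad u_iG(z)\le2\sqrt{1400}\,D+6D\le81D .$$
Since $u_{i-1}=8u_i$ and $8\cdot81\le700$, the induction continues. At $i=0$ we obtain $G(x')\le81D/u$.

For the second moment, replace each of $G_i$, $R_i$ and $\Gamma_i$ by its root mean square, and replace $\phi$ by $\sqrt{\bar h/m}$. Inequalities (8) and (12) remain valid by Lemma 3(c), Minkowski's inequality and Cauchy–Schwarz. The same induction then applies. □

## 6 Updating batch sizes with a gradient norm diagnostic

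After Warm and Polish, the noise part of the gradient bound is of order $\sqrt{\bar h/m}$, that is, $\sqrt{\bar h\log(1/\delta)/T}$. We still have to gain a factor of up to $\sqrt\tau$. Halving the gradient repeatedly with full-confidence rounds would exceed the budget by a factor of order $\log\tau$.

Instead, we start with small batches, which fail with constant probability, and keep earlier points on a stack. A test on the gradient norm decides whether to quadruple the batch size or to return to the previous point and batch size. Its threshold is calibrated from data.

**Algorithm 3** Refine$(y)$

```
draw τ independent block means Y_m(y)
θ ← smallest t ≥ 0 such that at most τ/32 of their norms exceed t
for j ≥ 0 define  τ_j = 256·4^j  and  θ_j = 1000·θ/2^j
j ← 0;  y_0 ← y;  List ← empty
while length(List) + τ_j ≤ τ do
    append τ_j copies of y_j to List
    run Round(y_j, γ, m, τ_j), with first estimate v_0 and output z
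    if ‖v_0‖ ≤ 2θ_j then
        y_{j+1} ← z;  j ← j+1        {accept: push z}
    else
        j ← max(j−1, 0)              {reject: pop y_j unless j = 0}
    end if
end while
return Med(List)
```

The calibration costs $m\tau$ evaluations, and the rounds cost at most $3m\tau$ in total.

**Proposition 1.** *With probability at least $1-3e^{-\tau/2000}$, the output $x'$ of Refine$(y)$ satisfies*
$$\mu R(x')\le C\big(\phi+G(y)/\sqrt\tau\big).$$

*Proof.* **Step 1: calibration.** Let $Y=Y_m(y)$ be a fresh block mean. We claim that, except with probability $e^{-\tau/128}+e^{-\tau/192}$, the value of $\theta$ satisfies
$$\mathbb P(\|Y\|>\theta\mid\theta)\le\tfrac1{16},\qquad\theta\le8\,(\mathbb E\|Y\|^2)^{1/2}.\tag{13}$$

Let $q\ge0$ be the smallest number with $\mathbb P(\|Y\|>q)\le1/16$. Then $\mathbb P(\|Y\|\ge q)\ge1/16$. If $\theta<q$, at most $\tau/32$ of the sampled norms are at least $q$. By Chernoff's bound this has probability at most $e^{-\tau/128}$. If the second inequality fails, more than $\tau/32$ of the norms exceed a value that each exceeds with probability at most $1/64$. This has probability at most $e^{-\tau/192}$, and the claim follows.

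From now on, fix a value of $\theta$ satisfying (13), and put $b=\sqrt{\|\Sigma\|/m}$. By (6) and (11), the standard deviation of $Y_m(x)$ in any direction is at most
$$B(x)=b+\alpha G(x).$$
By Chebyshev's inequality and (13), there is an outcome in which $\|Y\|\le\theta$ and the component of $Y$ along $\nabla f(y)$ is at least $G(y)-2B(y)$. Hence
$$G(y)\le2\theta+4b .\tag{14}$$

For any $x$, using the same indices at $x$ and $y$ gives
$$Y_m(x)-\nabla f(x)=Y_m(y)-\nabla f(y)+W_m(x)-W_m(y).$$
The norm of $W_m(x)-W_m(y)$ exceeds $4\alpha(G(x)+G(y))$ with probability at most $1/16$. By (13) and (14), Lemma 2(b) therefore applies to $Y_m(x)$ at every $x$, with $B(x)$ as above and
$$Q(x)=5\theta+8b+4\alpha G(x).$$

**Step 2: one round.** Define
$$\varrho=5000\,b+10^5\,\theta/\sqrt\tau,\qquad H_j=\max\{\theta_j,\varrho\}.$$
Consider a round at level $j$, and let $G$ be the gradient norm at its starting point. Call the round *faulty* if the conclusion of Lemma 2(b) or of Lemma 3(b) fails in it. Given the past, this has probability at most $4e^{-\tau_j/8}$.

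We have $\theta_j=16000\,\theta/\sqrt{\tau_j}$ and $\sqrt{\tau_j}\ge16$. So a round that is not faulty satisfies
$$\Gamma_0\le\frac{160\,\theta}{\sqrt{\tau_j}}+48b+40\alpha G\le\frac{2H_j+G}{100},\qquad\Gamma\le\frac{2H_j+G}{90}.$$

Call a stack entry at level $j$ *good* if its gradient norm is at most $H_j$. Call level $j$ *coarse* if $\theta_j>\varrho$. The entry $y_0$ is good by (14). A round that is not faulty has two properties.

- **(P1)** If it accepts, then $G\le3H_j$ and the pushed entry is good. Indeed, $G\le2\theta_j+\Gamma_0$ gives $G\le3H_j$. By (8) and (11), the output then has gradient norm at most $G/35+3\Gamma\le(\frac3{35}+\frac16)H_j\le H_j/2\le H_{j+1}$.
- **(P2)** If it starts from a good entry at a coarse level, then it accepts. Indeed, $\|v_0\|\le G+\Gamma_0\le1.03\,\theta_j$.

**Step 3: time spent at poor points.** Give each round the weight $\tau_j$ of its level, and let $\Phi$ be the total weight of the faulty rounds. Call a round *wasted* if its starting point has $G>6\varrho$. Consider a wasted round at level $j$ that is not faulty.

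Suppose it rejects. A good entry with $G>6\varrho$ lies at a coarse level, so by (P2) the starting entry is not good. Thus $j\ge1$, and by (P1) this entry was pushed by a faulty round at level $j-1$. The entry is now popped, and we charge the wasted round to that faulty round.

Suppose it accepts. By (P1), $6\varrho<3H_j$, so $\theta_j>2\varrho$ and level $j+1$ is coarse. The pushed entry is good, so by (P2) only a faulty round can pop it. If that happens, we charge the wasted round to that faulty round. Otherwise the entry survives to the end, and there is at most one survivor per level. A coarse level has $\tau_j<0.0256\,\tau$, so these uncharged rounds have total weight at most $\frac43\cdot0.0256\,\tau\le\tau/20$.

A faulty round pushes or pops at most one entry. It is therefore charged at most once, by a round of at most four times its weight. Counting the faulty rounds themselves, the total wasted weight is at most $5\Phi+\tau/20$.

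**Step 4: conclusion.** Each round satisfies
$$\mathbb E\big[\exp(\tau_j\mathbf 1\{\text{faulty}\}/16)\mid\text{past}\big]\le1+4e^{-\tau_j/16}\le1+4e^{-16}.$$
There are at most $\tau/256$ rounds, so
$$\mathbb P(\Phi>\tau/100)\le\exp\Big(-\frac\tau{1600}+\frac{e^{-16}\tau}{64}\Big)\le e^{-\tau/2000}.$$
Outside this event the wasted weight is at most $\tau/10$.

Let $S$ be the final length of the list. The next batch size would have been at most $4S$, so the stopping rule gives $5S>\tau$. More than half of the list therefore has $G\le6\varrho$, and hence $R\le12\varrho/\mu$. By Lemma 2(a), $R(x')\le24\varrho/\mu$.

Finally, (6), (11) and (13) give $\theta\le16\big(G(y)+\sqrt{\bar h/m}\big)$. Thus $\varrho\le C(\phi+G(y)/\sqrt\tau)$. □

### 6.1 The complete method

**Algorithm 4** Oracle-free batch size control

```
Require: starting point x_0, smoothness constant L, budget T, failure probability δ
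set γ, τ, m as in Section 5
x¹ ← Warm(x_0)
x² ← Polish(x¹)
x³ ← Refine(x²)
return x̂ ← Polish(x³)
```

**Theorem 1.** *There are absolute constants $C,c>0$ with the following property. Let Assumptions 1–3 hold, let $\delta\in(0,1/4]$, and let $T\ge C\kappa\log(1/\delta)$. Then Algorithm 4 uses at most $T$ gradient evaluations, and:*

*(a) With probability at least $1-\delta$,*
$$\|\nabla f(\hat x)\|^2\le C\Big(\mu^2r_0\,e^{-cT/\kappa}+\frac{\bar h+\|\Sigma\|\log(1/\delta)}T\Big).$$

*(b) If $\delta=1/4$, then also*
$$\mathbb E\|\nabla f(\hat x)\|^2\le C\Big(\mu^2r_0\,e^{-cT/\kappa}+\frac{\bar h}T\Big).$$

*Proof.* The cost is at most $(2+12+4+12)m\tau\le T$. Write $x^{(1)},x^{(2)},x^{(3)}$ for the intermediate points, and put $A_0=\mu\sqrt{r_0}\,e^{-\mu u\tau/4}$. Since $1/u\le\mu$ and $\gamma/(\mu u^2)=1/(m\mu u)\le1/m$, the quantity $F$ of Lemma 4 satisfies
$$\sqrt F/u\le A_0+2\sqrt{\bar h/m}.\tag{15}$$

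(a) Apply Lemma 4, Lemma 5, Proposition 1 and Lemma 5 in turn, each conditionally on its input. The total failure probability is at most $21e^{-\tau/2000}\le\delta$. Suppose that none of them fails.

By (15) and $\phi\le\sqrt{2\bar h/m}$, the first two steps give
$$G(x^{(2)})\le C\big(A_0+\sqrt{\bar h/m}\big).$$
Since $\sqrt{\bar h/(m\tau)}\le\phi$, the third step gives $\mu R(x^{(3)})\le C(A_0+\phi)$. Since $1/u\le\mu$, the fourth gives $G(\hat x)\le C(A_0+\phi)$. Finally, $m\tau>T/60$ implies
$$A_0^2\le\mu^2r_0e^{-cT/\kappa},\qquad\phi^2\le\frac{60(\bar h+\tau\|\Sigma\|)}T,$$
and $\tau\le C\log(1/\delta)$.

(b) Now $\tau$ is an absolute constant. Let $\mathcal E=A_0^2+\bar h/m$. The second-moment parts of Lemmas 4 and 5, with (15), give $\mathbb EG(x^{(2)})^2\le C\mathcal E$.

Whatever the value of $\theta$, a round of Refine from $x$ to $z$ satisfies
$$\mathbb E[G(z)^2\mid\text{past}]\le2G(x)^2+C\bar h/m,$$
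by (8), (11) and Lemma 3(c). Let $S_k$ be the sum of $G^2$ over $x^{(2)}$ and the outputs of the first $k$ rounds. Then $\mathbb ES_{k+1}\le3\,\mathbb ES_k+C\mathcal E$. The number of rounds is bounded by an absolute constant, so the final sum has mean at most $C\mathcal E$. By (5) and Lemma 2(a), $\mu^2\,\mathbb ER(x^{(3)})^2\le C\mathcal E$. Lemma 5 now gives $\mathbb EG(\hat x)^2\le C\mathcal E$, and $m\ge cT$. □

By (5), a bound on the gradient also controls the objective gap and the distance.

**Corollary 1.** *Let $0<\epsilon\le r_0$, $\delta\in(0,1/4]$, and*
$$T\ge C\Big(\kappa\log\frac{r_0}{\epsilon\delta}+\frac{\bar h+\|\Sigma\|\log(1/\delta)}{\mu^2\epsilon}\Big).$$
*Then, with probability at least $1-\delta$,*
$$\|\nabla f(\hat x)\|^2\le\frac{\mu^2\epsilon}4,\qquad f(\hat x)-f(x^\star)\le\frac{\mu\epsilon}8,\qquad\|\hat x-x^\star\|^2\le\epsilon .$$
*For $\delta=1/4$ these bounds also hold in expectation, which recovers (1) without the oracle.*

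### 6.2 Implementation details

The budget need not be known in advance. One can restart Algorithm 4 from $x_0$ with doubling budgets and report the last completed run. This changes only the constants.

Any upper bound on $L_{\max}$ can serve as $L$. If none is available, take $L=L_0\sqrt T$ for an arbitrary $L_0>0$. Theorem 1 then applies once $\sqrt T\ge\max\{L_{\max}/L_0,\ C(L_0/\mu)\log(1/\delta)\}$. The noise term is unchanged, and the exponential factor becomes $\exp(-c\mu\sqrt T/L_0)$.

The input $\delta$ reflects a known obstruction. Already for a scalar mean with unknown variance, sub-Gaussian estimators must depend on the confidence level (Devroye et al., 2016).

We count gradient evaluations, and we do not claim that Med can be computed exactly in polynomial time. Lei et al. (2020) and Hopkins et al. (2020) give polynomial-time substitutes. Using them would require retuning our numerical constants.

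## 7 Lower bound

The following bound allows the method to know all constants, to choose indices adaptively, and to see the whole function $f_i$ at each query. The proof uses rarely revealed coordinates, a familiar device in mean estimation (see Devroye et al., 2016).

**Theorem 2.** *Fix $L\ge2\mu>0$, $h\ge\lambda>0$, $0<\epsilon\le r_0/2$ and $\delta\in(0,1/4]$. Consider all finite sums, for all $n$ and $d$, that satisfy Assumptions 1–3 with $\bar h\le h$, $\|\Sigma\|\le\lambda$ and $\|x_0-x^\star\|^2\le r_0$. Suppose that on each of them a randomized method makes at most $T$ queries and achieves $\mathbb P(\|\hat x-x^\star\|^2>\epsilon)\le\delta$. Then*
$$T\ge c\Big(\kappa\log\frac{r_0}{\epsilon\delta}+\frac{h+\lambda\log(1/\delta)}{\mu^2\epsilon}\Big).$$

*Proof.* Take $x_0=0$, an integer $K\ge2$, and $a>0$ with $\epsilon<a^2\le r_0$. Draw $x^\star$ uniformly from $\{\pm a/\sqrt d\}^d$. Each component carries a mask $\xi\in\{0,1\}^d$. Let $n$ be a multiple of $K^d$, and let the masks occur in exactly the proportions of $d$ independent Bernoulli$(1/K)$ variables. Assign them to the indices in uniformly random order.

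We use two families of components:
$$\text{(A)}\quad f_\xi(x)=\frac{K\mu}2\sum_k\xi_k(x_k-x_k^\star)^2,\qquad\text{(B)}\quad f_\xi(x)=\frac\mu2\|x\|^2-K\mu\sum_k\xi_kx_k^\star x_k .$$
In both, the components are convex and $f(x)=\frac\mu2\|x-x^\star\|^2$ up to a constant. Family (A) is $K\mu$-smooth and has $\Sigma=0$. Family (B) is $\mu$-smooth, and its $\Sigma$ is $\mu^2a^2(K-1)/d$ times the identity.

A query reveals at most the mask and the coordinates $x_k^\star$ with $\xi_k=1$. We may assume that exactly $T$ distinct components are queried. Whatever the strategy, their masks form a sample without replacement. Let $U$ be the set of coordinates that are never revealed. As $n\to\infty$, the law of $|U|$ tends to $\operatorname{Bin}(d,q)$, where
$$q=(1-1/K)^T\ge4^{-T/K}.$$

Given all observations, $x^\star$ is as likely as the vector obtained by flipping its signs on $U$. These two vectors are $2a\sqrt{|U|/d}$ apart. Hence
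$$\delta\ge\tfrac12\,\mathbb P\big(a^2\operatorname{Bin}(d,q)/d>\epsilon\big).$$
For $d=1$ this gives $q\le2\delta$. Letting $d\to\infty$, the law of large numbers gives $a^2q\le\epsilon$. The two cases yield, respectively,
$$T\ge K\log_4\frac1{2\delta},\qquad T\ge K\log_4\frac{a^2}\epsilon .\tag{16}$$

It remains to choose the parameters.

- Family (A) with $K=\lfloor\kappa\rfloor$ and $a^2=r_0$ is admissible for every $d$. The two bounds in (16) give $T\ge c\kappa\log(r_0/(\epsilon\delta))$.
- Family (B) with $d=1$, $a^2=2\epsilon$ and $K=\lfloor\lambda/(2\mu^2\epsilon)\rfloor$ gives $T\ge c\lambda\log(1/\delta)/(\mu^2\epsilon)$.
- Family (B) with $a^2=2\epsilon$ and $K=\lfloor h/(2\mu^2\epsilon)\rfloor$ is admissible for all $d\ge h/\lambda$. It gives $T\ge ch/(\mu^2\epsilon)$.

If $K<2$ in either of the last two cases, the corresponding term is already dominated by $\kappa\log(1/\delta)$. The largest of the three bounds is at least a third of their sum. □

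## 8 Conclusion

The oracle in Proposition 1 of Harshvardhan (2021) can be removed while the guarantee is strengthened. Without knowing $\mu$, the noise or the initial distance, Algorithm 4 controls the gradient norm with sub-Gaussian confidence. Its complexity (3) matches, term by term, a lower bound for methods that know all of these quantities.

The improvement concerns gradient evaluations. Our method evaluates some sampled components at two points, and it can take more sequential steps than the oracle schedule. Its constants are very large and were chosen to keep the proofs short, so we make no claim about practical performance. The lower bound is uniform in $n$, and for budgets well above $n$, methods that use full gradients can be faster. It remains open whether (3) can be attained with few sequential steps, or without a known smoothness bound.

## References

Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. *NeurIPS*, 2018.

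S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

R. H. Byrd, G. M. Chin, J. Nocedal, and Y. Wu. Sample size selection in optimization methods for machine learning. *Mathematical Programming*, 2012.

Y. Carmon and O. Hinder. Making SGD parameter-free. *COLT*, 2022. arXiv:2205.02160.

J. Chee and P. Toulis. Convergence diagnostics for stochastic gradient descent with constant learning rate. *AISTATS*, 2018.

A. Das, D. Nagaraj, S. Pal, A. S. Suggala, and P. Varshney. Near-optimal streaming heavy-tailed statistical estimation with clipped SGD. arXiv:2410.20135, 2024.

D. Davis, D. Drusvyatskiy, L. Xiao, and J. Zhang. From low probability to high confidence in stochastic convex optimization. *JMLR*, 2021. arXiv:1907.13307.

L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira. Sub-Gaussian mean estimators. *Annals of Statistics*, 2016.

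U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 1994.

R. M. Gower, N. Loizou, X. Qian, A. Sailanbayev, E. Shulgin, and P. Richtárik. SGD: General analysis and improved rates. *ICML*, 2019.

Harshvardhan. Adaptive batch sizes for SGD. Manuscript, January 2021.

S. B. Hopkins, J. Li, and F. Zhang. Robust and heavy-tailed mean estimation made simple, via regret minimization. arXiv:2007.15839, 2020.

L. Lei and M. I. Jordan. On the adaptivity of stochastic gradient-based optimization. *SIAM Journal on Optimization*, 2020. arXiv:1904.04480.

Z. Lei, K. Luh, P. Venkat, and F. Zhang. A fast spectral algorithm for mean estimation with sub-Gaussian rates. *COLT*, 2020. arXiv:1908.04468.

C. J. Li, W. Mou, M. J. Wainwright, and M. I. Jordan. ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm. *COLT*, 2022.

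Z. Liu. Clipped gradient methods for nonsmooth convex optimization under heavy-tailed noise: A refined analysis. arXiv:2512.23178, 2025.

G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Annals of Statistics*, 2019.

A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

S. Pesme, A. Dieuleveut, and N. Flammarion. On convergence-diagnostic based step sizes for stochastic gradient descent. *ICML*, 2020.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

A. Prasad, A. S. Suggala, S. Balakrishnan, and P. Ravikumar. Robust estimation via robust gradient estimation. *Journal of the Royal Statistical Society, Series B*, 2020.

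S. Vaswani, B. Dubois-Taine, and R. Babanezhad. Towards noise-adaptive, problem-adaptive (accelerated) stochastic gradient descent. *ICML*, 2022. arXiv:2110.11442.

H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Sharp high-probability statistical rates for heavy-tailed nonsmooth convex optimization. arXiv:2610.00260, 2026.
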